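\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,noend,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rel}{\mathsf{R}}
\newcommand{\Cov}{\mathsf{C}}
\newcommand{\Num}{\mathsf{N}}
\newcommand{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{The Locality Threshold of Probabilistic Linear Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic linear explanation justifies a prediction by a sparse linear function. It is judged by its relevance error, the expected loss over the neighbors that this function cannot tell apart from the instance being explained. Koriche, Lagniez and Tran proved that minimizing this error exactly is $\textsf{NP}^{\textsf{PP}}$-hard, optimized a surrogate instead, and asked whether the direct problem can be made tractable, even for restricted models. We determine when it can, with no restriction on the model. For any black box on $d$ features, any instance and any sparsity budget $k$, our algorithm comes within $\varepsilon$ of the best explanation that covers an $\alpha$ fraction of the neighborhood, in time $\poly(d)\exp(\poly(1/(\alpha\varepsilon)))$. The budget does not appear in the exponent. Conversely, it is \textsf{NP}-hard to decide whether the optimal error is near $0$ or near $1$, even when every explanation has coverage $\Omega(1/d)$ and is therefore easy to evaluate. Together, these results locate a threshold in the concentration parameter $\sigma$ of the neighborhood. Under the randomized Exponential Time Hypothesis, for all budgets between $\mathrm{polylog}(d)$ and $d/2$, it lies at $\sigma=\ln k-\ln\ln\ln d\pm O(1)$. Above it, optimal relevance has a polynomial-time approximation scheme. Below it, no polynomial-time algorithm certifies any fixed additive error smaller than $1$.
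\end{abstract}

\noindent\textbf{Keywords:} Formal Explainability, Probabilistic Explanations, Approximation Schemes, Hardness of Approximation, Littlewood--Offord Inequality

\section{Introduction}
\label{sec:intro}

A person affected by an automated decision needs a reason that can be trusted without inspecting the model. \emph{Probabilistic explanations} supply one. They name a condition, satisfied by the person's data, under which the model almost always behaves in the same way \citep{Ribeiro18,Waldchen21,Blanc21}. Traditionally, the condition fixes a subset of the features. \citet{KLT26} recently proposed to fix the value of a sparse linear function instead. This lets features compensate for one another, and it handles regression as well as classification.

Their setting consists of a model $f:\{-1,+1\}^d\to[-1,+1]$, an instance $\vec x$, and a neighborhood distribution $\mathcal D_{\vec x,\sigma}$ that flips each feature of $\vec x$ independently with odds $e^{-\sigma}$. The larger $\sigma\ge0$ is, the more local the neighborhood. The goal is to minimize the \emph{relevance error} under an anchoring constraint and a sparsity budget:
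\begin{equation}
\tag{P1}\label{pb:rel}
\begin{aligned}
\text{minimize}\quad & \Rel(\vec w)=\EE_{\vec z\sim\mathcal D_{\vec x,\sigma}}\left[\tfrac14(f(\vec z)-f(\vec x))^2\mid \vec w\cdot\vec z=\vec w\cdot\vec x\right]\\
\text{subject to}\quad & \vec w\cdot\vec x=f(\vec x)\quad\text{and}\quad\|\vec w\|_0\le k
\end{aligned}
\end{equation}

Koriche et al.\ show that \eqref{pb:rel} is $\textsf{NP}^{\textsf{PP}}$-hard for neural networks at $\sigma=0$. They therefore minimize the unconditional \emph{fidelity error} $\frac14\EE[(\vec w\cdot\vec z-f(\vec z))^2]$, which bounds the relevance error from above up to the factor
\[
\Lambda=(1+e^{-\sigma})^k .
\]
This bound does not compare their output with the most relevant explanation. For instance, if $f(\vec z)=z_1z_2$, $k=2$ and $\sigma=0$, then the optimum of \eqref{pb:rel} is $0$, while the bound is at least $1$.

In their conclusion, they ask whether relevance can be optimized directly. The conditioning event has probability at least $1/\Lambda$, so in a localized neighborhood each candidate is easy to evaluate. The difficulty is the search, which ranges over $\binom dk$ supports and, for each of them, over a hyperplane arrangement on which the objective is piecewise constant. They pose the question even for severely restricted models.

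We answer it for arbitrary models. The quantity that governs the answer is the \emph{coverage} $\Cov(\vec w)=\PP[\vec w\cdot\vec z=\vec w\cdot\vec x]$, the share of the neighborhood to which the explanation applies \citep{Ribeiro18}. We thus study a more general problem:
\begin{equation}
\tag{P2}\label{pb:cov}
\begin{aligned}
\text{minimize}\quad & \Rel(\vec w)\\
\text{subject to}\quad & \vec w\cdot\vec x=f(\vec x),\quad\|\vec w\|_0\le k\quad\text{and}\quad\Cov(\vec w)\ge\alpha
\end{aligned}
\end{equation}
For $\alpha=1/\Lambda$ the last constraint is redundant, and we recover \eqref{pb:rel}.

\begin{example}
Suppose that a profile $\vec x$ has $n+1$ features of one kind and $n$ of another, and that a classifier accepts $\vec z$ exactly when it alters equally many features of both kinds. Let $p$ be the flip probability, and assume that $\mu=pn\ge1$. Setting $w_j=x_j$ on the first kind and $w_j=-x_j$ on the second gives an explanation with error $0$ and coverage of order $\mu^{-1/2}$, however large $n$ is. A subset explanation with error at most $1/2$ can leave at most $2/p$ features free (Lemma~\ref{lem:lo}), so its coverage is at most $e^{2-2\mu}$.
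\end{example}

Our main contributions are the following.
\begin{itemize}
\item \emph{An approximation scheme.} For every black box and every instance, we solve \eqref{pb:cov} up to an additive error $\varepsilon$, with coverage at least $(1-\varepsilon)\alpha$, in time $\poly(d)\exp(\poly(1/(\alpha\varepsilon)))$ (Theorem~\ref{thm:main}). Sparsity and anchoring hold exactly, and $k$ may be as large as $d$. In particular, \eqref{pb:rel} has a polynomial-time approximation scheme whenever $\Lambda$ is bounded, which is the regime in which the surrogate bound loses only a constant factor.
\item \emph{A matching lower bound.} Distinguishing an optimum below $\varepsilon$ from an optimum above $1-\varepsilon$ is \textsf{NP}-hard even when $\Lambda\le2d$ (Theorem~\ref{thm:hard} and Corollary~\ref{cor:opt}). Counting plays no part here, since every candidate can be evaluated by sampling. Under the randomized Exponential Time Hypothesis, a running time exponential in a power of $\Lambda$ is unavoidable. The cost of \eqref{pb:rel} is thus \emph{doubly} exponential in $ke^{-\sigma}$ in the worst case.
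\item \emph{A threshold.} Under the same hypothesis, for all budgets between $\mathrm{polylog}(d)$ and $d/2$, \eqref{pb:rel} passes from having no nontrivial approximation to having an approximation scheme within a window of constant width around $\sigma=\ln k-\ln\ln\ln d$ (Theorem~\ref{thm:threshold}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:problem} sets up the problem and proves the lower bound. Sections~\ref{sec:weights} and~\ref{sec:support} develop the algorithm, treating first the weights and then the support. Section~\ref{sec:threshold} derives the threshold, and Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}
\label{sec:related}

\subsection{Probabilistic Explanations}

Most known results on optimal subset explanations are negative. The exact problem is $\textsf{NP}^{\textsf{PP}}$-hard for neural networks \citep{Waldchen21} and \textsf{NP}-hard for decision trees \citep{Arenas22}. The minimum size is hard to approximate for both classes \citep{Waldchen21,Kozachinskiy23}.

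The positive results closest to ours restrict the model or change the question. \citet{Subercaseaux25} treat linear classifiers. \citet{Blanc21} treat black boxes, but for a random instance, and they measure size against the average certificate complexity of the model. \citet{KB26} find nearly optimal \emph{global} explanations of a black box, whose relevance is averaged over instances, in time polynomial in $d$ and $(k/\varepsilon)^k$ for binary features. Our guarantee holds at every instance, is relative to the optimum at that instance, and has no exponential dependence on $k$ at a given coverage.

\subsection{Linear Explanations}

LIME \citep{Ribeiro16} and MAPLE \citep{Plumb18} fit a local linear model by weighted least squares, with no guarantee on relevance. \citet{KLT26} impose anchoring and sparsity, and minimize the empirical fidelity error either exactly, by integer programming, or approximately, by hard thresholding. Both of their guarantees are expressed in terms of the optimal fidelity error. Their hardness proof concerns an exact threshold under the uniform distribution, and works by reducing linear explanations to subcubes. It does not address additive approximation or localized neighborhoods.

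\subsection{Learning and Approximation}

Our algorithm borrows two ideas. The first is to reduce the dimension through the leading eigenvectors of the \emph{influence matrix} of a smoothed function. We take it from \citet{DKKTZ24}, who use it to learn multi-index models under the Gaussian distribution; see also \citet{TV26}. The second is to guess a few linear statistics of an assignment and then round a linear program, as in approximation schemes for dense problems \citep{FK99,AFK02}. The Gaussian arguments project the unknown weight vector onto a subspace. This is not possible here, because projection destroys sparsity, and an arbitrarily small change of $\vec w$ can destroy the event $\vec w\cdot\vec z=\vec w\cdot\vec x$. Lemmas~\ref{lem:templates} and~\ref{lem:exchange} replace that step.

Our lower bound starts from a variant of the reduction of \citet{ABSS97} from \textsc{Label Cover} to linear equations (Lemma~\ref{lem:equations}). The passage to level sets (Lemma~\ref{lem:levels}) and the counterweight construction of Theorem~\ref{thm:hard} are, to our knowledge, new.

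\section{Problem Formulation and Complexity}
\label{sec:problem}

\subsection{Notation}

We write $[d]=\{1,\dots,d\}$, and $\vec 1_C$ for the indicator vector of a set $C$. The Frobenius and operator norms of a matrix are $\|\cdot\|_F$ and $\|\cdot\|_{\mathrm{op}}$. Throughout, $k\in[d]$ and
\[
q=e^{-\sigma},\qquad p=\frac q{1+q},\qquad\text{so that}\quad p\le q\le 2p\le1\quad\text{and}\quad(1-p)^k=1/\Lambda .
\]
We assume that $q$ is a rational number with $\poly(d)$ bits and that a query to $f$ takes unit time. Square roots and eigendecompositions are needed only to inverse-polynomial precision, and we ignore their rounding. The \emph{size} of a 3-CNF formula is its number of variables plus its number of distinct clauses.

\subsection{Problem Formulation}

We describe a neighbor $\vec z$ by its vector of \emph{flips} $\vec y\in\{0,1\}^d$, where $y_j=1$ if $z_j\ne x_j$. The flips are independent Bernoulli variables of mean $p$. Put $g(\vec y)=\frac14(f(\vec z)-f(\vec x))^2\in[0,1]$ and $u_j=w_jx_j$. Since $\vec w\cdot\vec z=\vec w\cdot\vec x-2\,\vec u\cdot\vec y$, the explanation selects the set
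\[
A_{\vec u}=\{\vec y:\vec u\cdot\vec y=0\}.
\]
With $\Cov(\vec u)=\PP[A_{\vec u}]$ and $\Num(\vec u)=\EE[g\,\mathbf 1_{A_{\vec u}}]$, its relevance error is $\Rel(\vec u)=\Num(\vec u)/\Cov(\vec u)$. The set $A_{\vec u}$ contains every $\vec y$ that vanishes on the support of $\vec u$. Hence $\Cov(\vec u)\ge1/\Lambda$ whenever $\|\vec u\|_0\le k$.

The anchoring constraint becomes $\sum_ju_j=f(\vec x)$. Rescaling $\vec u$ does not change $A_{\vec u}$, so it is enough to find an \emph{admissible} vector: one with $\|\vec u\|_0\le k$ whose sum is zero if and only if $f(\vec x)=0$.\footnote{\citet{KLT26} also allow an intercept, counted in the budget. It does not affect $A_{\vec u}$, and it lifts the condition on the sum at the price of one unit of budget. Our results cover this variant. The negative case of Theorem~\ref{thm:hard} holds for all $k$-sparse vectors. In Theorem~\ref{thm:main}, one adds the templates of budget $k-1$ with zero and with nonzero sum.} We denote the optimal values of \eqref{pb:rel} and \eqref{pb:cov} by $\OPT$ and $\OPT_\alpha$.

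\begin{definition}[Approximate Solution]
\label{def:solve}
An algorithm \emph{solves \eqref{pb:rel} within $\varepsilon$} if, with probability at least $2/3$, it returns a feasible $\vec w$ and a number $\widehat\Rel$ such that $\Rel(\vec w)\le\widehat\Rel\le\OPT+\varepsilon$.
\end{definition}

The number $\widehat\Rel$ is the guarantee reported to the user. When $\Lambda\le\poly(d)$, asking for it costs nothing, up to an arbitrarily small increase of $\varepsilon$, since $\Rel(\vec w)$ can be estimated by rejection sampling.

Both of our bounds use the following standard form of the Littlewood--Offord inequality.

\begin{lemma}[Anti-Concentration]
\label{lem:lo}
Let $(a_i,a_i')$, $i\in[n]$, be independent random pairs of reals with $\PP[a_i\ne a_i']\ge\gamma>0$. Let $Z_i$ be $a_i$ or $a_i'$ according to an independent fair coin. Then $\PP[\sum_iZ_i=\tau]\le(\gamma n)^{-1/2}$ for every $\tau$. In particular, $\Cov(\vec u)\ge\alpha$ implies $2p\|\vec u\|_0\le\alpha^{-2}$.
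\end{lemma}
\begin{proof}
Condition on the pairs, and let $D$ be the number of unequal ones. By the theorem of \citet{Erdos45}, the probability is at most $2^{-D}\binom D{\lfloor D/2\rfloor}\le(D+1)^{-1/2}$. Since $D$ dominates a binomial variable with parameters $n$ and $\gamma$, we have $\EE[1/(D+1)]\le1/(\gamma(n+1))$. Jensen's inequality gives the first claim. For the second, give each $j$ in the support the pair $(0,u_j)$ with probability $2p$, and the pair $(0,0)$ otherwise.
\end{proof}

\subsection{Problem Complexity}

When $\Lambda$ is polynomial, a typical neighbor flips only $O(\log d)$ features of the support. This is too few to spell out a satisfying assignment. We therefore encode the assignment in the \emph{weights}, and let the model check a constant number of constraints at a time. The proof has three stages: a system of linear equations, a problem about the level sets of a weight function, and finally a classifier.

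\paragraph{Source Problem.} An instance of \textsc{Label Cover} is a bipartite multigraph with edge set $E$, together with a map $\pi_e:[\Sigma]\to[\Sigma]$ for each edge. A labeling of the vertices satisfies $e=(v,v')$ if $\pi_e$ sends the label of $v$ to that of $v'$. By the PCP theorem and parallel repetition \citep{ALMSS98,Raz98}, for every $\eta>0$ there are a constant $\Sigma$ and a polynomial-time reduction from 3-SAT with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than an $\eta$ fraction.

\begin{lemma}[Typed Equations]
\label{lem:equations}
For every integer $K\ge1$, there are constants $\ell\ge2$ and $0<\gamma\le1/(6K)$, and a polynomial-time map from 3-CNF formulas $\psi$ to lists of equations
\[
\textstyle\sum_{a\in I_c}X_a=b_c,\qquad b_c\in\{0,1\},\quad c\in[N],
\]
whose variables are partitioned into $\ell$ types. Each $I_c$ contains at most one variable of each type, and:
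\begin{enumerate}
\item[(i)] if $\psi$ is satisfiable, some $0/1$ assignment violates at most $\gamma N$ equations;
\item[(ii)] otherwise, for every real assignment and every real $\theta$, at least $K\gamma N$ indices $c$ satisfy $\theta+\sum_{a\in I_c}X_a\ne b_c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H=4K$, and take \textsc{Label Cover} with $\eta=1/(2H^2)$. Introduce a variable $X_{v,i}$ for each vertex $v$ and label $i$. Its type is the pair formed by the side of $v$ and the label $i$, so $\ell=2\Sigma$. For each edge $e=(v,v')$, list $H$ copies of each of the \emph{hard} equations
\[
0=0,\qquad\sum_jX_{v',j}=1,\qquad\sum_{i:\pi_e(i)=j}X_{v,i}+\sum_{j'\ne j}X_{v',j'}=1\quad(j\in[\Sigma]),
\]
and one copy of each of the $2\Sigma$ equations $X_{v,i}=0$ and $X_{v',j}=0$. This gives $W=H(\Sigma+2)+2\Sigma\ge12K$ equations per edge. Put $\gamma=2/W$, so that $K\gamma N=H|E|/2$.

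The indicator of a labeling that satisfies all edges violates exactly two equations per edge. This proves (i).

For (ii), if $\theta\ne0$, then all $H|E|$ copies of the empty equation fail. Suppose that $\theta=0$ and that fewer than $H|E|/2$ equations fail. Then more than half of the edges have fewer than $H$ failures. On such an edge, all hard equations hold, and each endpoint has fewer than $H$ nonzero variables. Some $X_{v',j}$ is nonzero, and the hard equations give $\sum_{i:\pi_e(i)=j}X_{v,i}=X_{v',j}$. Hence some $X_{v,i}$ with $\pi_e(i)=j$ is nonzero too. Label each vertex uniformly among its nonzero variables, or arbitrarily if it has none. In expectation this satisfies more than a $1/(2H^2)$ fraction of the edges, a contradiction.
\end{proof}

Let $V$ be a set partitioned into groups. A \emph{transversal} is a subset with one element in each group, and $\mathcal T$ denotes the family of all transversals. Given $h:V\to\mathbb R$, the weight $h(e)$ of a transversal $e$ is the sum of $h$ over its elements. For $\mathcal E\subseteq\mathcal T$, let $\mathcal E_\tau$ be the set of members of $\mathcal E$ of weight $\tau$.

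A constant function $h$ puts all of $\mathcal E$ on one level, but it puts every other transversal there as well. The next lemma shows that it is hard to capture much of $\mathcal E$ and little else.

\begin{lemma}[Level Sets]
\label{lem:levels}
For every $\zeta\in(0,1)$, there are a constant $\lambda$ and a polynomial-time map from 3-CNF formulas $\psi$ to a set $V$ with $\lambda$ groups and a nonempty family $\mathcal E\subseteq\mathcal T$, such that:
\begin{enumerate}
\item[(i)] if $\psi$ is satisfiable, some $h$ satisfies $\mathcal T_0\subseteq\mathcal E$ and $|\mathcal T_0|\ge|\mathcal E|/2$;
\item[(ii)] otherwise, $|\mathcal E_\tau|\le\zeta\,(|\mathcal E|+|\mathcal T_\tau|)$ for every $h$ and every $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Apply Lemma~\ref{lem:equations} with $K=\lceil8/\zeta^2\rceil$. Let $\Omega_i$ consist of the variables of type $i$ and a blank symbol $o_i$. Let $a_{c,i}\in\Omega_i$ be the variable of type $i$ in equation $c$, or $o_i$ if there is none. A \emph{gadget} has $\ell+2$ groups: the sets $\Omega_i\times\{0,1\}$, the set $[N]$, and a pair $\{\mathsf r_0,\mathsf r_1\}$. Each equation $c$ gives two transversals of the gadget, called \emph{tests}:
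\[
e_c^0=\{(a_{c,i},0):i\in[\ell]\}\cup\{c,\mathsf r_0\},\qquad
e_c^1=\{(a_{c,i},1):i\in[\ell]\}\cup\{c,\mathsf r_{b_c}\}.
\]
Let $V$ be the disjoint union of $r=\lfloor1/(2\gamma)\rfloor$ gadgets, and let $\mathcal E$ consist of the unions of one test from each gadget. Note that $r\ge3K$ and $1/4\le\gamma r\le1/2$.

\emph{Clause (i).} Let $X$ be the assignment of Lemma~\ref{lem:equations}(i), extended by $X_{o_i}=0$. For each gadget, choose reals $\mu$, $\xi$, $\omega$ and $\nu_a$ (one per symbol $a$), so that all these numbers, over all gadgets, are linearly independent over $\mathbb Q$. Put $\xi_i=\xi$ for $i<\ell$ and $\xi_\ell=-(\ell-1)\xi$. For $a\in\Omega_i$, define
\[
h(a,0)=\nu_a,\qquad h(a,1)=\nu_a+\xi_i+\mu X_a,\qquad h(\mathsf r_b)=-\mu b,\qquad h(c)=-\textstyle\sum_i\nu_{a_{c,i}},
\]
and add $\omega$ to $h(c)$ when $c$ is violated. A transversal has weight zero if and only if the coefficient of each independent number vanishes. In each gadget, the coefficient of $\omega$ forces the chosen equation $c$ to be satisfied. Those of the $\nu_a$ force the symbols to be the $a_{c,i}$. That of $\xi$ forces their second components to be equal. Finally, that of $\mu$ forces $\mathsf r_0$ if these components are $0$, and $\mathsf r_{b_c}$ if they are $1$. So $\mathcal T_0$ consists exactly of the unions of tests of satisfied equations. These form at least a $(1-\gamma)^r\ge1/2$ fraction of $\mathcal E$.

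\emph{Clause (ii).} Call a gadget \emph{flat} if $h(\mathsf r_0)=h(\mathsf r_1)$. Suppose first that at least $r/2$ gadgets are flat. Exchanging $\mathsf r_0$ and $\mathsf r_1$ in any set of flat gadgets preserves the weight of a transversal. A test is determined by its elements outside $\{\mathsf r_0,\mathsf r_1\}$, so distinct members of $\mathcal E_\tau$ produce disjoint sets of transversals. Hence $|\mathcal E_\tau|\le2^{-r/2}|\mathcal T_\tau|\le\zeta|\mathcal T_\tau|$.

Otherwise, at least $r/2$ gadgets have $\mu=h(\mathsf r_0)-h(\mathsf r_1)\ne0$. In such a gadget, put $\Delta(a)=h(a,1)-h(a,0)$, $\theta=\sum_i\Delta(o_i)/\mu$, and $X_a=(\Delta(a)-\Delta(o_i))/\mu$ for $a$ of type $i$. Then
\[
h(e^1_c)-h(e^0_c)=\mu\Bigl(\theta+\sum_{a\in I_c}X_a-b_c\Bigr),
\]
which is nonzero for at least a $K\gamma$ fraction of the equations. A uniform member of $\mathcal E$ is obtained by drawing, in each gadget, a uniform equation and a fair coin. Condition on the tests drawn in the flat gadgets. Lemma~\ref{lem:lo} then gives $|\mathcal E_\tau|/|\mathcal E|\le(K\gamma r/2)^{-1/2}\le\sqrt{8/K}\le\zeta$.
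\end{proof}

We would now like the classifier to accept the neighbors whose flips form a member of $\mathcal E$. The obstacle is that $A_{\vec u}$ always contains the neighbors with no flip on the support, and these are polynomially more likely. We remove it with a \emph{counterweight}, a set of features of which exactly $t=O(\log n)$ must flip. Choosing these flips multiplies the mass of the accepted neighbors by a polynomial factor. We tune this factor so that capturing half of $\mathcal E$ outweighs the unflipped neighbors, while capturing a $\zeta$ fraction does not.

\begin{theorem}[Hardness]
\label{thm:hard}
For every $\varepsilon\in(0,1/2)$ there is an integer $c\ge1$ with the following property. Given a 3-CNF formula $\psi$ of size $n\ge2$, and any $d$, $k$ and $\sigma\ge0$ with
\[
k\ge n^c,\qquad d\ge2k,\qquad ke^{-\sigma}\ge c\ln n,
\]
one can build in time $\poly(d)$ a Boolean circuit $f$, and hence a ReLU network, such that at $\vec x=\vec1$:
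\begin{enumerate}
\item[(i)] if $\psi$ is satisfiable, then $\OPT\le\varepsilon$;
\item[(ii)] otherwise, every $k$-sparse vector has relevance error at least $1-\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
We define a set $\mathcal G$ of flip vectors that depends only on the first $k$ coordinates. We let $f$ be $+1$ on $\mathcal G\cup\{\vec0\}$ and $-1$ elsewhere. For a $k$-sparse $\vec u$, the flips outside the support are independent of $A_{\vec u}$, so
\[
\PP[\vec y=\vec0\mid A_{\vec u}]\le(1-p)^{d-k}\le e^{-qk/2}\le\varepsilon/2
\]
when $c$ is large. For (ii), it is therefore enough to show that $\PP[\mathcal G\mid A_{\vec u}]\le\varepsilon/2$. Apply Lemma~\ref{lem:levels} with $\zeta=\varepsilon^2/18$, and put $\Theta=\max\{|V|,\lceil16/\varepsilon\rceil\}\le\poly(n)$.

\emph{Step 1: wide neighborhoods.} If $q>\Theta^{-3}$, a direct encoding in the spirit of \citet{Waldchen21} suffices. Give each variable of $\psi$ a block of $\lceil\ln(n/\varepsilon)/p\rceil$ coordinates. For large $c$, these blocks occupy fewer than $k$ coordinates. Let $\vec y\in\mathcal G$ when the disjunctions of the blocks form a satisfying assignment. If $\psi$ is unsatisfiable, then $\mathcal G$ is empty. Otherwise, fix a satisfying assignment. Let $\vec u$ be the indicator of the blocks of its false variables and of one coordinate outside all blocks. This vector is admissible. Given $A_{\vec u}$, each false block reads $0$, and each true block reads $1$ except with probability at most $\varepsilon/n$. Thus $\Rel(\vec u)\le\varepsilon$.

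From now on, assume that $q\le\Theta^{-3}$.

\emph{Step 2: the construction.} Let $B=\lfloor1/(q\Theta^3)\rfloor$, so that $\frac12\Theta^{-3}\le Bq\le\Theta^{-3}$. Put
\[
t=1+\bigl\lceil\log_2\bigl(\tfrac4\varepsilon(2\Theta^3)^\lambda\bigr)\bigr\rceil=O(\log n),\qquad
\Gamma(m)=|\mathcal E|\,(Bq)^\lambda\binom mtq^t .
\]
We have $\Gamma(2t)\le(\Theta Bq)^\lambda(4q)^t\le1$. At $m=t+\lceil t/q\rceil$, we have $\binom mtq^t\ge t^t/t!\ge2^{t-1}$, and so $\Gamma(m)\ge4/\varepsilon$. Moreover, $\Gamma(m+1)\le2\Gamma(m)$ for $m\ge2t$. The least $m\ge2t$ with $\Gamma(m)\ge4/\varepsilon$ therefore satisfies
\[
m\le t+\lceil t/q\rceil\le3t/q\qquad\text{and}\qquad4/\varepsilon\le\Gamma:=\Gamma(m)\le8/\varepsilon .
\]

Split $[k]$ into one block of $B$ coordinates for each element of $V$, a counterweight of $m$ coordinates, and a nonempty padding. This is possible because $B|V|\le1/q$, and $kq\ge3t+2$ for large $c$. Say that $\vec y$ \emph{displays} a transversal $e$ if, within $[k]$, it flips one coordinate in the block of each element of $e$, exactly $t$ coordinates of the counterweight, and nothing else. Let $\mathcal G$ be the set of vectors that display a member of $\mathcal E$. It is recognized by a circuit of size $\poly(d)$. A pattern with $i$ flips on $[k]$ has probability $q^i/\Lambda$, so
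\begin{equation}
\label{eq:mass}
\PP[\mathcal G]=\Gamma/\Lambda .
\end{equation}

\emph{Step 3: satisfiable formulas.} Take $h$ from Lemma~\ref{lem:levels}(i). Choose reals $\eta_0,\dots,\eta_\lambda$ such that no nontrivial rational combination of them lies in the rational span of the values of $h$. Let $\vec u$ equal $h(a)+\eta_i$ on the block of each element $a$ of group $i$. Let it equal $-\frac1t\sum_{i\ge1}\eta_i$ on the counterweight, $\eta_0$ on the padding, and $0$ outside $[k]$. Its sum involves $\eta_0$ with a nonzero coefficient, so $\vec u$ is admissible.

If $\vec u\cdot\vec y=0$, then $\vec y$ has no flip in the padding and, for some integer $j\ge0$, it has $j$ flips in each group and $jt$ flips in the counterweight. The case $j=0$ has mass $1/\Lambda$. In the case $j=1$, the selected vectors are those that display a member of $\mathcal T_0$. They lie in $\mathcal G$ and have mass at least $\Gamma/(2\Lambda)$. For $j\ge2$, note that $\binom miq^i$ is nonincreasing for $i\ge t$, because $(m-t)q\le t+1$. These cases thus have total mass at most
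\[
\frac1\Lambda\binom mtq^t\sum_{j\ge2}(\Theta Bq)^{j\lambda}
\le\frac2\Lambda\binom mtq^t(Bq)^\lambda(\Theta^2Bq)^\lambda
\le\frac{2\Gamma}{\Theta\Lambda}\le\frac1\Lambda .
\]
It follows that $\Rel(\vec u)\le4/\Gamma\le\varepsilon$.

\emph{Step 4: unsatisfiable formulas.} Let $\vec u$ be any $k$-sparse vector, and let $\mathcal G'\supseteq\mathcal G$ be the set of vectors that display some transversal. Conditionally on $\mathcal G'$, we can generate $\vec y$ from three independent choices: its coordinates outside the blocks, a uniform representative in every block, and a uniform transversal whose representatives are flipped. Fix the first two. Let $h(a)$ be the entry of $\vec u$ at the representative of $a$, and let $-\tau$ be the contribution to $\vec u\cdot\vec y$ of the coordinates outside the blocks. Then $\vec y\in A_{\vec u}$ exactly when the transversal has weight $\tau$. Divide the inequality of Lemma~\ref{lem:levels}(ii) by $|\mathcal T|$, average over the first two choices, and multiply by $\PP[\mathcal G']$. This gives
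\[
\PP[\mathcal G\cap A_{\vec u}]\le\zeta\bigl(\PP[\mathcal G]+\PP[\mathcal G'\cap A_{\vec u}]\bigr)\le\zeta(\Gamma+1)\,\PP[A_{\vec u}],
\]
where the last step uses \eqref{eq:mass} and $\PP[A_{\vec u}]\ge1/\Lambda$. Finally, $\zeta(\Gamma+1)\le\varepsilon/2$.
\end{proof}

The instances of Steps 2--4 are hard because of compensation between weights. Membership in $\mathcal G$ requires a flip in the blocks, and this has probability at most $\Theta^{-2}$ under any subset explanation. So every subset explanation of size at most $k$ has error at least $1-\varepsilon$, whether or not $\psi$ is satisfiable.

\section{Dealing with the Weights}
\label{sec:weights}

We now turn to the algorithm. An explanation involves two choices: which weights to use, and which features receive them. This section shows that the first choice can be restricted to a list whose length is bounded independently of $k$ and $d$.

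\begin{definition}[Templates and Placements]
A \emph{template} consists of $r\ge0$ classes of slots. Class $c$ has $n_c\ge1$ slots and a weight $v_c\ne0$, and $s=\sum_cn_c$ is the total number of slots. Different classes may have equal weights. A \emph{placement} is a tuple of disjoint sets $C_1,\dots,C_r\subseteq[d]$ with $|C_c|=n_c$. It defines the vector $\vec u=\sum_cv_c\vec1_{C_c}$.
\end{definition}

Admissibility and coverage depend only on the template. In particular, once the template is fixed, the denominator of the relevance error is constant.

Given $\alpha,\varepsilon\in(0,1)$, we use the following parameters in this section and the next:
\begin{equation}
\label{eq:params}
\beta=\frac{\alpha\varepsilon}{25},\quad
\kappa=\frac1{\alpha^2},\quad
p_0=\frac{\beta^3}{8\kappa^2},\quad
L=\Bigl\lceil\frac\kappa{p_0}\Bigr\rceil+1,\quad
\rho=1-\frac\beta\kappa,\quad
\eta=\frac{\beta^2}{2\kappa(L+1)} .
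\end{equation}
Note that $p_0\le\beta$ and $L\ge\kappa/\beta+1$. A template is \emph{tame} if it is admissible, $2ps\le\kappa$, $r\le L+1$, and either $p\le p_0$ or every class has a single slot.

An explanation can have up to $k$ distinct weights. The key observation is that rarely used weights almost never take part in a cancellation, even when together they make up most of the support.

\begin{lemma}[Few Templates Suffice]
\label{lem:templates}
One can list $L^{O(L^2)}$ tame templates, in time $L^{O(L^2)}\poly(d)$, with the following property. For every admissible $\vec u$ with $\Cov(\vec u)\ge\alpha$, some placement $\vec u'$ of a listed template satisfies $\PP[A_{\vec u}\triangle A_{\vec u'}]\le4\beta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lo}, the support size $s$ of $\vec u$ satisfies $qs\le2ps\le\kappa$.

We use a standard bound on integer weights. Let $r\le L$, and let $\vec v\in\mathbb R^r$ have nonzero entries. Then there is an integer vector $\vec v'$ with $\|\vec v'\|_\infty\le L^{2L}$ such that $\vec n\cdot\vec v'$ and $\vec n\cdot\vec v$ have the same sign for every $\vec n\in\mathbb N^r$ with $\|\vec n\|_1\le L$. Indeed, require $\vec n\cdot\vec v'$ to be $\ge1$, $=0$ or $\le-1$ according to that sign. A multiple of $\vec v$ satisfies this system. The unit vectors are among its rows, so the solution set has a vertex. By Cramer's rule, a positive integer multiple of this vertex is integral, with entries at most $r!\,L^r\le L^{2L}$ in absolute value.

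If $p>p_0$, then $s\le L$. Make each coordinate of the support a class, and pass to integer weights. This preserves both $A_{\vec u}$ and admissibility. It is therefore enough to list the tame templates with at most $L$ slots and integer weights bounded by $L^{2L}$.

If $p\le p_0$, we modify $\vec u$ in four steps. Each step changes the selected set by a mass of at most $\beta$.

\emph{Step 1: merging rare weights.} Call a nonzero value \emph{rare} if it occurs fewer than $\beta/q$ times in $\vec u$, and let $J$ be the set of coordinates with rare values. Resetting $y_j$ from $1$ to $0$ divides the probability of $\vec y$ by $q$. Hence
\[
\PP[\vec u\cdot\vec y=0,\ \vec y_J\ne\vec0]
\le\sum_{j\in J}q\,\PP[\vec u\cdot\vec y=-u_j]
\le\beta\sum_{v\text{ rare}}\PP[\vec u\cdot\vec y=-v]\le\beta ,
\]
because the events in the last sum are disjoint. Give all coordinates of $J$ one common weight larger than $\|\vec u\|_1$. The selected set becomes $A_{\vec u}\cap\{\vec y_J=\vec0\}$. At most $qs/\beta+1\le L$ distinct nonzero values remain, and they define the classes.

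\emph{Step 2: rounding the sizes.} Let $b=\lceil\beta/(pL)\rceil$. Shrink each class to a multiple of $b$ by setting at most $b-1$ of its weights to zero, and discard empty classes. This affects at most $\beta/p$ coordinates, and the probability that any of them flips is at most $\beta$. Every size is now $ib$ for an integer $i\le s/b\le\kappa L/\beta\le L^2$.

\emph{Step 3: integer weights.} Replace the weights by integers as above. This preserves membership in the selected set unless more than $L$ coordinates of the support flip. By Markov's inequality, that event has probability at most $ps/L\le\beta$.

\emph{Step 4: repair.} If the template is no longer admissible, detach one slot from its first class. Change the weight of this slot so that the total becomes zero or nonzero, as required, and delete the slot if its new weight is $0$. If the template is empty and inadmissible, create one slot of weight $1$ instead. This affects a single coordinate, which flips with probability $p\le\beta$. The resulting template is tame.

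It remains to list the possible outcomes. Take all templates with at most $L$ classes, sizes in $\{b,2b,\dots,L^2b\}$, integer weights bounded by $L^{2L}$, and $s\le\min\{k,\kappa/(2p)\}$. Apply Step 4 to each of them.
\end{proof}

\section{Dealing with the Support}
\label{sec:support}

A template still has at least $\binom ds$ placements, and $s$ is unbounded when $p$ is small. We show that, for any model, the value of a placement is nearly determined by a bounded number of linear statistics.

\subsection{The Influence Matrix}

We use biased Fourier analysis \citep[Chapter~8]{ODonnell14}. The functions $\chi_T(\vec y)=\prod_{j\in T}\frac{y_j-p}{\sqrt{p(1-p)}}$ form an orthonormal basis, and we write $F=\sum_T\widehat F(T)\chi_T$. The derivative of $F$ in direction $j$ is
\[
\partial_jF(\vec y)=\sqrt{p(1-p)}\,\bigl(F(\vec y^{j\to1})-F(\vec y^{j\to0})\bigr)=\sum_{T\ni j}\widehat F(T)\chi_{T\setminus\{j\}}(\vec y).
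\]
The \emph{influence matrix} $\vec M_F$ has entries $\EE[\partial_iF\,\partial_jF]$. It is positive semidefinite, with trace $\sum_T|T|\widehat F(T)^2$.

The noise operator is $\mathrm T_\rho F(\vec y)=\EE[F(\vec y')\mid\vec y]$, where $\vec y'$ keeps each coordinate of $\vec y$ with probability $\rho$ and resamples it otherwise. It is self-adjoint, and it multiplies $\widehat F(T)$ by $\rho^{|T|}$. Let $G=\mathrm T_\rho g$ and $\vec M=\vec M_G$. Since $t\rho^t\le1/(1-\rho)$ and $\EE[g^2]\le1$, every model satisfies
\begin{equation}
\label{eq:trace}
\tr\vec M\le\kappa/\beta .
\end{equation}
The next lemma is the analogue, on the biased cube, of the first step of \citet{DKKTZ24}.

\begin{lemma}[Sketch]
\label{lem:sketch}
In time $\poly(d,1/\eta,\ln(1/\delta))$, one can compute a matrix $\vec B\in\mathbb R^{m\times d}$ such that, with probability at least $1-\delta/2$,
\[
1\le m\le\frac{4\kappa}{\beta\eta},\qquad\|\vec B\|_F^2\le\frac{2\kappa}\beta,\qquad\|\vec M-\vec B^\top\vec B\|_{\mathrm{op}}\le\eta .
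\]
\end{lemma}
\begin{proof}
Since $\partial_jG=\rho\,\mathrm T_\rho\partial_jg$, we have $M_{ij}=\rho^2\,\EE[\partial_ig\cdot\mathrm T_{\rho^2}\partial_jg]$. This is the mean of a variable in $[-1,1]$ that can be sampled with four queries. By Hoeffding's inequality, we can estimate all entries within $\eta/(4d)$. We obtain a symmetric matrix $\widetilde{\vec M}$ with $\|\widetilde{\vec M}-\vec M\|_{\mathrm{op}}\le\eta/4$.

Keep the eigenvalues of $\widetilde{\vec M}$ that exceed $\eta/2$. The rows of $\vec B$ are the corresponding orthonormal eigenvectors, scaled by the square roots of these eigenvalues. If there are none, take one zero row. By Weyl's inequality, each kept eigenvalue is at most twice the corresponding eigenvalue of $\vec M$, which itself exceeds $\eta/4$. The first two bounds now follow from \eqref{eq:trace}. The discarded eigenvalues lie in $[-\eta/4,\eta/2]$, which gives the third.
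\end{proof}

\subsection{Exchanging Features}

The \emph{signature} of a placement is the $m\times r$ matrix whose $c$-th column is $\vec B\vec1_{C_c}/\sqrt{n_c}$. The following lemma is the core of the algorithm. It says that two placements with close signatures are almost equally good, even if their supports are disjoint.

\begin{lemma}[Exchange]
\label{lem:exchange}
Suppose that $\|\vec M-\vec B^\top\vec B\|_{\mathrm{op}}\le\eta$. If two placements $\vec u$ and $\vec u'$ of a tame template have signatures at Frobenius distance at most $\beta/\sqrt\kappa$, then $|\Num(\vec u)-\Num(\vec u')|\le4\beta$.
\end{lemma}
\begin{proof}
\emph{Step 1: smoothing.} By self-adjointness, $\EE[G\mathbf 1_{A_{\vec u}}]=\EE[g\,\mathrm T_\rho\mathbf 1_{A_{\vec u}}]$. The noise changes some coordinate of the support with probability at most $2ps(1-\rho)\le\beta$. Hence $|\Num(\vec u)-\EE[G\mathbf 1_{A_{\vec u}}]|\le\beta$, and likewise for $\vec u'$. It remains to show that
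\[
D:=\bigl|\EE[G\mathbf 1_{A_{\vec u}}]-\EE[G\mathbf 1_{A_{\vec u'}}]\bigr|\le2\beta .
\]

\emph{Step 2: tensors.} For a function $F$ of $n$ variables, let $\vec F_t$ be the symmetric tensor of order $t$ whose entry at $(j_1,\dots,j_t)$ is $\widehat F(\{j_1,\dots,j_t\})/\sqrt{t!}$ if the indices are distinct, and $0$ otherwise. For $t\ge1$, we also view it as an $n\times n^{t-1}$ matrix. Counting the orderings of each set gives
\begin{equation}
\label{eq:tensors}
\EE[FF']=\sum_{t\ge0}\langle\vec F_t,\vec F'_t\rangle,\qquad
\vec M_F=\sum_{t\ge1}t\,\vec F_t\vec F_t^\top .
\end{equation}

Let $\varphi:\{0,1\}^s\to\{0,1\}$ indicate that the flipped slots have total weight zero, and let $\vec K=\vec M_\varphi$. Match the slots of each class $c$ with the elements of $C_c$, and let $\vec P\in\{0,1\}^{d\times s}$ be the matrix of this injection. Its columns are orthonormal, and the tensors of $\mathbf 1_{A_{\vec u}}$ are $\vec P^{\otimes t}\vec\varphi_t$. Define $\vec P'$ from $\vec u'$ in the same way, and put $\vec\Delta=\vec P-\vec P'$. Then
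\[
\vec P^{\otimes t}-(\vec P')^{\otimes t}=\sum_{i=1}^t\vec P^{\otimes(i-1)}\otimes\vec\Delta\otimes(\vec P')^{\otimes(t-i)} .
\]
Since $\vec G_t$ and $\vec\varphi_t$ are symmetric, we may move the factor $\vec\Delta$ to the first position in each term. So degree $t$ contributes to $D$ a sum of $t$ terms of the form $\langle\vec G_t,\vec\Delta\vec\varphi_t\vec W^\top\rangle$, with $\|\vec W\|_{\mathrm{op}}\le1$.

Let $\vec U\in\mathbb R^{s\times r}$ have as columns the normalized indicators of the classes. Let $\vec Q=\vec I-\vec U\vec U^\top$ be the projection that subtracts the mean within each class. Write $\vec\Delta=\vec\Delta\vec U\vec U^\top+\vec\Delta\vec Q$. As $\|\vec\Delta\|_{\mathrm{op}}\le2$, each term is at most
\[
\|(\vec\Delta\vec U)^\top\vec G_t\|_F\,\|\vec\varphi_t\|_F+2\,\|\vec G_t\|_F\,\|\vec Q\vec\varphi_t\|_F
\]
in absolute value. We sum over $t$ with multiplicity $t$, and apply the Cauchy--Schwarz inequality and \eqref{eq:tensors}:
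\begin{equation}
\label{eq:exchange}
D\le\sqrt{\tr\bigl((\vec\Delta\vec U)^\top\vec M\vec\Delta\vec U\bigr)\,\tr\vec K}+2\sqrt{\tr\vec M\;\tr(\vec Q\vec K\vec Q)} .
\end{equation}

\emph{Step 3: the first term.} The columns of $\vec\Delta\vec U$ are $(\vec1_{C_c}-\vec1_{C'_c})/\sqrt{n_c}$, so $\|\vec\Delta\vec U\|_F^2\le2(L+1)$. The matrix $\vec B\vec\Delta\vec U$ is the difference of the two signatures. Therefore
\[
\tr\bigl((\vec\Delta\vec U)^\top\vec M\vec\Delta\vec U\bigr)\le\beta^2/\kappa+2(L+1)\eta=2\beta^2/\kappa .
\]
Since $(\partial_i\varphi)^2\le p$, we have $\tr\vec K\le ps\le\kappa/2$. The first term of \eqref{eq:exchange} is thus at most $\beta$.

\emph{Step 4: the second term.} By the pairwise formula for a variance,
\[
\tr(\vec Q\vec K\vec Q)=\sum_c\frac1{2n_c}\sum_{i,i'\text{ in class }c}\EE\bigl[(\partial_i\varphi-\partial_{i'}\varphi)^2\bigr].
\]
This is zero if every class has a single slot. Otherwise, $p\le p_0$. The function $\varphi$ is invariant under exchanging two slots $i,i'$ of the same class, so $\partial_i\varphi$ and $\partial_{i'}\varphi$ agree whenever $y_i=y_{i'}$. The event $y_i\ne y_{i'}$ has probability at most $2p$, and the squared difference never exceeds $4p$. Hence $\tr(\vec Q\vec K\vec Q)\le4p^2s\le2p_0\kappa$. By \eqref{eq:trace}, the second term of \eqref{eq:exchange} is at most $\kappa\sqrt{8p_0/\beta}=\beta$.
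\end{proof}

It now suffices to find one placement near each attainable signature. The class sizes must be met exactly, since sparsity and anchoring depend on them.

\begin{lemma}[Covering the Signatures]
\label{lem:net}
Let $\|\vec B\|_F\le H$ with $H\ge1$, and let $\tau\in(0,1]$. For a template with $r\ge1$ classes, one can list $\exp(\poly(m,r,H/\tau))$ placements, in time $\poly(d)\exp(\poly(m,r,H/\tau))$, such that the signature of every placement is entrywise within $\tau$ of that of a listed one.
\end{lemma}
\begin{proof}
Put $t=(m+1)r$. Let $J$ be the set of coordinates whose column in $\vec B$ has norm greater than $\tau/(2t)$, so that $|J|\le(2tH/\tau)^2$. Add a class $0$ for unused coordinates. Enumerate all assignments of $J$ to the classes $0,\dots,r$, and all $m\times r$ matrices $\vec\theta$ with entries in $\frac\tau2\mathbb Z\cap[-H-1,H+1]$. For each such guess, consider the polytope
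\[
a_{jc}\ge0,\qquad\sum_{c=0}^ra_{jc}=1,\qquad\sum_ja_{jc}=n_c,\qquad
\Bigl|\frac1{\sqrt{n_c}}\sum_jB_{ij}a_{jc}-\theta_{ic}\Bigr|\le\frac\tau4 .
\]
Here the last two constraints range over $c\in[r]$ and $i\in[m]$, and the rows $j\in J$ are fixed by the guess. If the polytope is nonempty, compute a vertex.

A vertex has at most $t$ fractional rows. Indeed, each fractional row gives a direction in which mass can be moved both ways. Given $t+1$ such directions, some nontrivial combination leaves unchanged the $t$ linear forms in the last two constraints, so the point is not a vertex. The fractional rows have integer column sums, which add up to the number of these rows. They can thus be reassigned integrally with the same column sums. We list the resulting placement. Since these rows are outside $J$, the reassignment moves each entry of the signature by at most $\tau/2$.

Finally, the signature of any placement has entries in $[-H,H]$, so the placement lies in the polytope of some guess. Its signature is then within $\tau/4+\tau/4+\tau/2$ of that of the placement listed for this guess.
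\end{proof}

\subsection{The Direct Explainer}

Algorithm~\ref{alg:direct} assembles these steps. The empty template, if it is listed, has a single placement. The algorithm aborts if the sketch violates either of the first two bounds of Lemma~\ref{lem:sketch}, or if no candidate passes the coverage test.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{query access to $f$, instance $\vec x$, parameters $\sigma,k,\alpha,\varepsilon,\delta$}
Set the parameters as in \eqref{eq:params}\;
Compute the sketch $\vec B\in\mathbb R^{m\times d}$ (Lemma~\ref{lem:sketch}), and set $\mathcal L\gets\emptyset$\;
\For{\textup{each template listed by Lemma~\ref{lem:templates}}}{
Add to $\mathcal L$ the placements of Lemma~\ref{lem:net} with $H=\sqrt{2\kappa/\beta}$, $\tau=\beta/\sqrt{\kappa m(L+1)}$\;
}
Draw $\lceil\beta^{-2}\ln(8|\mathcal L|/\delta)\rceil$ fresh neighbors, and query $f$ on them\;
Compute the empirical means $\widehat\Num(\vec u)$ and $\widehat\Cov(\vec u)$ for all $\vec u\in\mathcal L$\;
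Choose $\vec u\in\mathcal L$ minimizing $\widehat\Num(\vec u)/\widehat\Cov(\vec u)$ subject to $\widehat\Cov(\vec u)\ge\alpha-5\beta$\;
If $f(\vec x)\ne0$, rescale $\vec u$ so that $\sum_ju_j=f(\vec x)$\;
\Return{$\vec w=(u_jx_j)_{j\in[d]}$ \textup{and} $\widehat\Rel=\widehat\Num(\vec u)/\widehat\Cov(\vec u)+\varepsilon/10$}
\caption{Direct Relevance Explainer}
\label{alg:direct}
\end{algorithm}

\begin{theorem}[Approximation Scheme]
\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $f:\{-1,+1\}^d\to[-1,+1]$, $\vec x\in\{-1,+1\}^d$, $\sigma\ge0$, $k\in[d]$ and $\alpha,\varepsilon,\delta\in(0,1)$ be such that \eqref{pb:cov} is feasible. Algorithm~\ref{alg:direct} makes $\poly(d,1/(\alpha\varepsilon),\ln(1/\delta))$ queries and runs in time
\[
\poly\bigl(d,\ln(1/\delta)\bigr)\cdot\exp\Bigl(\bigl(\tfrac2{\alpha\varepsilon}\bigr)^{c_0}\Bigr).
\]
With probability at least $1-\delta$, its output satisfies
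\[
\vec w\cdot\vec x=f(\vec x),\qquad\|\vec w\|_0\le k,\qquad\Cov(\vec w)\ge(1-\varepsilon)\alpha,\qquad\Rel(\vec w)\le\widehat\Rel\le\OPT_\alpha+\varepsilon .
\]
In particular, with $\alpha=1/\Lambda$ and $\delta=1/3$, it solves \eqref{pb:rel} within $\varepsilon$.
\end{theorem}
\begin{proof}
The quantities $L$, $m$, $H$, $1/\eta$ and $1/\tau$ are polynomial in $1/(\alpha\varepsilon)$, and hence so is $\ln|\mathcal L|$. This gives the bounds on queries and time. Every candidate is admissible, so the output is sparse and anchored.

By Lemma~\ref{lem:sketch} and Hoeffding's inequality, with probability at least $1-\delta$, the sketch is correct and all empirical means are within $\beta$ of their expectations. Assume that this is the case.

Let $\vec u^*$ be optimal for \eqref{pb:cov}. Lemma~\ref{lem:templates} gives a placement of a listed template whose values $\Num$ and $\Cov$ are within $4\beta$ of those of $\vec u^*$. Lemma~\ref{lem:net} gives a placement $\vec u^\circ\in\mathcal L$ of the same template, whose signature is at Frobenius distance at most $\tau\sqrt{m(L+1)}=\beta/\sqrt\kappa$. Passing to $\vec u^\circ$ leaves $\Cov$ unchanged and, by Lemma~\ref{lem:exchange}, changes $\Num$ by at most $4\beta$. Therefore
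\[
|\widehat\Num(\vec u^\circ)-\Num(\vec u^*)|\le9\beta,\qquad|\widehat\Cov(\vec u^\circ)-\Cov(\vec u^*)|\le5\beta .
\]
Thus $\widehat\Cov(\vec u^\circ)\ge\alpha-5\beta\ge\frac45\alpha$, and $\vec u^\circ$ passes the coverage test. Since $\Num(\vec u^*)=\OPT_\alpha\,\Cov(\vec u^*)$ and $\OPT_\alpha\le1$,
\[
\frac{\widehat\Num(\vec u^\circ)}{\widehat\Cov(\vec u^\circ)}\le\OPT_\alpha+\frac{14\beta}{\frac45\alpha}=\OPT_\alpha+\frac{7\varepsilon}{10}.
\]
The returned vector $\vec u$ has an empirical ratio that is no larger, so $\widehat\Rel\le\OPT_\alpha+\varepsilon$. By the same calculation, this ratio is within $2\beta/(\frac45\alpha)=\varepsilon/10$ of $\Rel(\vec u)$, so $\Rel(\vec u)\le\widehat\Rel$. Finally, $\Cov(\vec u)\ge\alpha-6\beta\ge(1-\varepsilon)\alpha$.
\end{proof}

\section{The Locality Threshold}
\label{sec:threshold}

We now compare the two bounds. The randomized Exponential Time Hypothesis (rETH) is the bounded-error version of the hypothesis of \citet{IP01}. It implies that no randomized algorithm decides 3-SAT on $\nu$ variables in time $2^{o(\nu)}$. A formula has size $n=O(\nu^3)$, so rETH excludes time $\exp(O(n^{1/4}))$.

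Fix $\varepsilon\in(0,1)$, and let $c$ be the constant of Theorem~\ref{thm:hard} for the value $\varepsilon'=(1-\varepsilon)/3$. On the instances of that theorem, an algorithm that solves \eqref{pb:rel} within $\varepsilon$ decides satisfiability. Indeed, it reports $\widehat\Rel\le\varepsilon'+\varepsilon<1-\varepsilon'$ in one case and $\widehat\Rel\ge1-\varepsilon'$ in the other.

\begin{corollary}[The Exponential Is Necessary]
\label{cor:opt}
For every $\varepsilon\in(0,1)$, solving \eqref{pb:rel} within $\varepsilon$ is \textsf{NP}-hard for ReLU networks, even when $\Lambda\le2d$. Under rETH, there is $a>0$ such that no algorithm does so in time $\poly(d)\exp(\Lambda^a)$.
\end{corollary}
\begin{proof}
Take $k=n^c$, $d=2k$ and $q=\lceil c\ln n\rceil/k\le1$. Then $\Lambda\le e^{kq}\le en^c\le2d$. With $a=1/(4c)$, the stated running time is $\exp(O(n^{1/4}))$.
\end{proof}

By Theorem~\ref{thm:main}, polynomially many queries suffice on these instances, so the obstacle is purely computational. By the remark after Definition~\ref{def:solve}, it persists if the algorithm only has to return an explanation.

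\begin{theorem}[Locality Threshold]
\label{thm:threshold}
For $d\ge16$, let $\sigma^*=\ln k-\ln\ln\ln d$. For every $\varepsilon\in(0,1)$, there is a constant $C$ such that:
\begin{enumerate}
\item[(i)] if $\sigma\ge\sigma^*+C$, then Algorithm~\ref{alg:direct} solves \eqref{pb:rel} within $\varepsilon$ in time $\poly(d)$, for every black box, every instance and every $k\in[d]$;
\item[(ii)] under rETH, if $k(d)$ and $e^{-\sigma(d)}$ are computable in time $\poly(d)$, and satisfy $(\ln d)^C\le k\le d/2$ and $0\le\sigma\le\sigma^*-C$ for all large $d$, then no polynomial-time algorithm solves \eqref{pb:rel} within $\varepsilon$ for these parameters, even when $f$ is given as a ReLU network.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We have $kq\le e^{-C}\ln\ln d$, so $\Lambda\le e^{kq}\le(\ln d)^{e^{-C}}$. If $e^C\ge2c_0$, the exponential factor in Theorem~\ref{thm:main} is at most $\exp\bigl((2/\varepsilon)^{c_0}\sqrt{\ln d}\bigr)=d^{o(1)}$.

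(ii) Given a formula of large size $n$, take $d=\lceil\exp(n^{1/4})\rceil$. Then $k\ge n^{C/4}$ and $kq\ge e^C\ln\ln d\ge\frac14e^C\ln n$. For $C\ge4c$, Theorem~\ref{thm:hard} applies, and a polynomial-time algorithm would decide the formula in time $\exp(O(n^{1/4}))$.
\end{proof}

In part (i), neither the margin $C$ nor the degree of the polynomial needs to depend on $\varepsilon$. The theorem is easiest to read in terms of $pk$, the expected number of flips among $k$ features. The problem is tractable when $pk$ is at most a small multiple of $\ln\ln d$, and intractable when it is at least a large multiple. For example, if the neighborhood changes a bounded number of features on average, then nearly optimal explanations of every size can be found in polynomial time.

\section{Conclusion}
\label{sec:conclusion}

The relevance of a linear explanation can be optimized directly, up to any fixed additive error, for any model and at any instance. The cost is exponential in a power of the inverse coverage, and under rETH this cannot be avoided. For the neighborhoods of \citet{KLT26} and budgets between $\mathrm{polylog}(d)$ and $d/2$, this determines the tractable values of $\sigma$ up to an additive constant. Three questions remain open.

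\paragraph{Practical explainers.} Our results classify the problem, and we report no experiments. The constant $c_0$ is large, and Algorithm~\ref{alg:direct} is not practical as it stands. Its structure does suggest heuristics: use few distinct weights, and search over signatures.

\paragraph{The width of the window.} The two sides of Theorem~\ref{thm:threshold} differ by a constant because the powers of $\Lambda$ in Theorem~\ref{thm:main} and Corollary~\ref{cor:opt} differ. We do not know the correct power.

\paragraph{Other events and neighborhoods.} Lemma~\ref{lem:exchange} uses only the symmetry of the selected set within each class. Lemma~\ref{lem:templates}, however, relies on an exact equality, and both lemmas need the features to flip at a common rate. It would be useful to allow a tolerance on $|\vec w\cdot\vec z-\vec w\cdot\vec x|$, unequal flip rates, or dependent features.

\end{document}
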